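# Joint Uncertainty Regions from Collaborating Networks: A Cube-Root Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions that depend on many outcomes need intervals that cover all of them at once. Collaborating Networks learn a predictive distribution by classifying on which side of a random threshold the outcome falls, while a second network supplies the thresholds. For $m$ outcomes, Zhou et al. (2021) proposed classifying among the $2^m$ orthants around a threshold vector. They expected a curse of dimensionality and left the choice of thresholds open. We study how small the excess loss must be to guarantee that every box has nearly its nominal probability, with no assumption on the true distribution. At fixed accuracy, the answer is $\exp(-\Theta(m^{1/3}))$ for independent marginal quantiles, and no rule based on the marginals does better. Thresholds adapted to the model's dependence structure improve this to $\exp(-\tilde O(m^{1/5}))$, so learning the thresholds brings a superpolynomial gain. If intervals may be widened slightly, percentiles that are uniform in log-odds give a guarantee polynomial in $m$, whereas uniform percentiles do not. We also show that estimating an $m$-variate distribution from current status data takes $\exp(\Theta(m^{1/3}))$ subjects.

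## 1. Introduction

A forecast is often used to make one decision about many quantities. A clinician who postpones a visit, for example, needs to be confident that a whole panel of laboratory values will stay in range. The relevant event is a box, that is, a product of intervals. Its probability depends on the joint distribution, so calibrated marginals are not enough.

Collaborating Networks (CN; Zhou et al., 2021) learn a distribution from comparisons. A network $f$ turns a random percentile into a threshold, and a network $g$ predicts whether the outcome lies below it. For one outcome, Zhou et al. show that the optimal $g$ is the true cumulative distribution function (CDF) for any sufficiently spread-out $f$ and any percentile distribution with full support. Their evidence that learning $f$ helps is empirical. In their Appendix E they propose an extension to $m$ outcomes that needs no ordering of the coordinates: draw one threshold per coordinate and predict the whole pattern of comparisons. They note that it is unclear what $f$ should then be, and anticipate that a uniform search suffers from the curse of dimensionality.

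The concern is natural. A uniform threshold vector lands near a given corner of a box with exponentially small probability, so the loss almost never tests that box directly.

In this paper we determine the size of this curse and show how the second network reduces it. The table gives the largest excess loss that certifies a fixed small accuracy $\varepsilon$ for all boxes.

| Thresholds | Guarantee | Excess loss that certifies it |
|---|---|---|
| Independent marginal quantiles, or the best rule using only marginals | exact boxes | $\exp(-\Theta(m^{1/3}))$ |
| Best rule using the joint model | exact boxes | between $\exp(-\tilde O(m^{1/5}))$ and $m^{-c\log(1/\varepsilon)}$ |
| Marginal quantiles, uniform percentiles | widened boxes | $\exp(-\Theta(m^{1/3}))$ |
| Marginal quantiles, uniform log-odds | widened boxes | at least $m^{-O(\log(1/\varepsilon))}$ |

Thus the two choices that leave the population optimum unchanged, the search function and the percentile distribution, each change what the loss certifies by a superpolynomial factor.

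## 2. Related Work

Cross-entropy at thresholds is an established way to fit a conditional CDF (Li et al., 2019; Zhou et al., 2021). Its multivariate version is the log-likelihood of *current status data*, in which each of $m$ event times is inspected once. Wu and Zhang (2012) study a spline estimator for $m=2$. Gao and Wellner (2013) prove the Hellinger rate $n^{-1/3}(\log n)^{(5m-4)/6}$ for maximum likelihood. These results keep the dimension fixed and average the error over the inspection times. Castiglioni et al. (2026) obtain a uniform guarantee from adaptive one-bit orthant queries. Under a bounded joint density they use $\varepsilon^{-3}$ samples times a logarithm to the power $O(m)$. Their feedback is weaker than ours, and their bound is exponential in $m$.

Our analysis starts from lossy population recovery (Dvir et al., 2012), in which a distribution on bit strings is estimated after random erasures. Moitra and Saks (2013) introduced analytic continuation there, and Polyanskiy et al. (2017) and De et al. (2020) obtained sharp bounds. Lemma 6 is their argument transferred to thresholds. On its own it gives a bound exponential in $m$ for exact boxes, because each endpoint must be resolved to within $\varepsilon/m$. The cube root comes from the new analytic family in Lemma 7. The exponent $1/3$ also occurs in population recovery with bit flips (Polyanskiy et al., 2017) and in agnostic learning of disjunctions (Diakonikolas et al., 2025).

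Three further ideas are borrowed. The learned search uses a density increment modeled on the treatment of set disjointness under product distributions by Babai et al. (1986). Our first hard instance uses moment matching (Lepski et al., 1999; Cai and Low, 2011), with Markov's polynomial inequality applied as by Nisan and Szegedy (1994). The second uses a version of the induced matchings of Alon et al. (2012).

## 3. Preliminaries

### 3.1 Notation

Let $X$ denote the features and $Y$ the vector of $m$ outcomes. Fix $X=x$, and write $F$ for the true conditional distribution and $G$ for the model. We assume that the marginal CDFs of $G$ are continuous and strictly increasing. Applying them to the coordinates preserves boxes and comparisons. We therefore work on $(0,1)^m$ and take $G$ to be a *copula*, a distribution with uniform marginals. The distribution $F$ on $(0,1)^m$ is arbitrary.

A *box* is a set $B=\prod_j I_j$ with $I_j=(l_j,u_j]\cap(0,1)$. The letters $c$ and $C$ denote positive absolute constants that may change between appearances.

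### 3.2 The Multi-Output Loss

A *search* is a distribution $\Pi$ for a threshold vector $Z\in[0,1]^m$, drawn independently of $Y$ given $x$. It plays the role of $f$. On the original scale, the uniform search $\mathrm U$ feeds independent uniform percentiles to the model's marginal quantile functions.

The *pattern* of $y$ at $z$ is $S(y,z)=(1\{y_j\le z_j\})_{j\le m}$. Let $F_z$ and $G_z$ be its distributions under $F$ and $G$. The g-loss is $-\mathbb E\log G_Z(S(Y,Z))$, and its excess over that of the truth is
$$D_\Pi(F,G)=\mathbb E_{Z\sim\Pi}\,\mathrm{KL}(F_Z\|G_Z).$$
We also use $\eta_\Pi(F,G)=\mathbb E_{Z\sim\Pi}\mathrm{TV}(F_Z,G_Z)$. By the inequalities of Pinsker and Jensen,
$$D_\Pi\ge 2\eta_\Pi^2. \tag{1}$$

## 4. Searching a High-Dimensional Outcome Space

We measure a search by the calibration function of its loss, in the sense of Steinwart (2007):
$$\omega(G,\Pi,\varepsilon)=\inf\{D_\Pi(F,G):\ |F(B)-G(B)|\ge\varepsilon\text{ for some box }B\}.$$
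A lower bound on $\omega$ is a conditional coverage guarantee. Suppose that $\omega\ge\omega_0$ at every $x$, and that the excess g-loss averaged over $X$ is $\mathcal E$. By Markov's inequality, outside a set of features of probability at most $\mathcal E/\omega_0$, every box has conditional coverage within $\varepsilon$ of its nominal level.

### 4.1 Theoretical Results

We begin with searches that use only the model's marginals. On the copula scale, such a search is one fixed $\Pi$ that must serve every $G$.

**Theorem 1.** *For $m^{-1/2}\le\varepsilon\le1/40$,*
$$\exp\!\big(-C(m/\varepsilon)^{1/3}\log^2(1/\varepsilon)\big)\le\inf_G\omega(G,\mathrm U,\varepsilon)\le\sup_\Pi\inf_G\omega(G,\Pi,\varepsilon)\le\exp\!\big(-\tfrac1{40}(m/\varepsilon)^{1/3}\big).$$
*The first inequality holds for all $0<\varepsilon\le1/2$, and also with $\eta$ in place of $D$. The last is witnessed by two copulas and a lower orthant.*

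*Sketch of Theorem 1.* The loss controls the expectation of any product of slowly varying unimodal functions of the coordinates. We place such products in a bounded analytic family indexed by $\tau$. The factors vary slowly for $\tau\in(0,1]$, and at a large value $\tau=T$ their product approximates the indicator of the box. Each factor may err slightly inside its interval, and Lemma 7 makes this error integrate to order $T^{-3}$ at fixed $\varepsilon$. So $T$ of order $m^{1/3}$ suffices, and continuation to $T$ costs $\exp(O(T))$. For the converse, we hide about $m^{2/3}$ coordinates in windows of width $m^{-1/3}$. The search inspects about $m^{1/3}$ of them, too few to reveal whether all of them lie inside the box. Complete proofs are in Appendices A and C.1.

### 4.2 Impact of Learning the Dependence

In CN the search is trained against the current model, so it may use all of $G$. This exchanges the supremum and the infimum in Theorem 1.

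**Theorem 2.** *(a) For every copula $G$ and $0<\varepsilon\le1/2$, there is a search $\Pi_G$ with*
$$\omega(G,\Pi_G,\varepsilon)\ge\exp\!\big(-C(m/\varepsilon^2)^{1/5}\log^2(m/\varepsilon)\big).$$
*(b) For all sufficiently large $m$ and $1/m\le\varepsilon\le1/16$, there is a copula $G$ such that $\omega(G,\Pi,\varepsilon)\le m^{-c\log(1/\varepsilon)}$ for every search $\Pi$.*

*Sketch of Theorem 2.* The search first selects a box $E$. Each threshold is then either an endpoint of $E$ or a quantile of $G(\cdot\mid E)$, with extra weight on the tails. Against any prior on the alternatives, a density increment finds an $E$ in which the discrepancy persists. Inside $E$, only a fraction about $\gamma$ of the faces of the offending box matter, and each cuts off mass at most $\gamma$. The effective dimension becomes $m\gamma^2$, at a cost of $\exp(\tilde O(1/\gamma))$. Balancing this cost against $(m\gamma^2)^{1/3}$ gives the exponent $1/5$. Complete proofs are in Appendices B and C.2.

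At fixed accuracy, part (a) beats every search covered by Theorem 1 by a factor $\exp(\Omega(m^{1/3}))$. Part (b) shows that no search gives a guarantee polynomial in both $m$ and $1/\varepsilon$.

### 4.3 Impact of the Percentile Distribution

A slightly wider interval is often acceptable. For $0<\kappa\le1$, let $B^{+\kappa}$ be obtained from $B$ by moving each endpoint outward by $\kappa$ on the scale $\operatorname{logit}(y)=\log(y/(1-y))$. This reduces each nominal marginal tail probability by a factor of at most $e^\kappa$.

**Theorem 3.** *(a) Let $0<\varepsilon<1$ and $a=\log(4em/\varepsilon)$. Let the variables $\operatorname{logit}(Z_j)$ be independent and uniform on $[-a,a]$. If*
$$D_\Pi(F,G)\le(4em/\varepsilon)^{-16\log(4/\varepsilon)/\kappa},$$
*then every box $B$ satisfies $F(B^{+\kappa})\ge G(B)-\varepsilon$ and $G(B^{+\kappa})\ge F(B)-\varepsilon$.*

*(b) For $m^{-1/2}\le\varepsilon\le1/40$, there are copulas $F,G$ and a box $B$ with $D_{\mathrm U}(F,G)\le\exp(-\frac1{40}(m/\varepsilon)^{1/3})$ and $F(B^{+1})\le G(B)-\varepsilon/2$.*

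Part (a) needs only marginal quantile networks and a different percentile generator. Its two inequalities guard against overconfidence and against needless width. The proofs are in Appendices A.3 and C.1.

## 5. Results for Current Status Data

Suppose now that only the thresholds and patterns of $n$ independent subjects are observed. The thresholds may be chosen in any way that is independent of the outcomes. Let $n^*(m,\varepsilon)$ be the least $n$ for which some design and estimator recover all box probabilities to within $\varepsilon$, with probability at least $3/4$, for every copula $F$.

**Corollary 4.** *For $m^{-1/2}\le\varepsilon\le1/120$,*
$$\tfrac12\exp\!\big(\tfrac1{60}(m/\varepsilon)^{1/3}\big)\le n^*(m,\varepsilon)\le\exp\!\big(C(m/\varepsilon)^{1/3}\log^2(1/\varepsilon)\big).$$
*Independent uniform inspections attain the upper bound. The lower bound holds even for estimating the CDF.*

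*Proof.* Let $\Pi$ be the average distribution of the $n$ threshold vectors, and take the pair of Theorem 1 at accuracy $3\varepsilon$. The divergence between the two data distributions is $nD_\Pi$. A successful estimator forces their total variation distance to be at least $1/2$, so $nD_\Pi\ge1/2$. This is the lower bound.

For the upper bound, round endpoints to a grid of spacing at most $\varepsilon/(8m)$. This changes box probabilities by at most $\varepsilon/4$. Fix a grid box $B$ and a multiple $t$ of $\varepsilon/4$. The copulas with $F(B)\le t$ and those with $F(B)\ge t+\varepsilon/4$ induce two convex, dominated families of distributions for $(Z,S)$. By Theorem 1, these families are at total variation distance at least $\eta_0=\exp(-C(m/\varepsilon)^{1/3}\log^2(1/\varepsilon))$.

For any two such families, some $[0,1]$-valued statistic has means that are uniformly separated by $\eta_0/2$ (Kraft, 1955). By Hoeffding's inequality and a union bound, $Cm\log(m/\varepsilon)/\eta_0^2$ subjects make all the resulting tests correct with probability at least $3/4$. The smallest $t$ whose test reports $F(B)\le t$ is then within $\varepsilon/4$ of $F(B)$. ∎

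## 6. Discussion and Conclusion

The multi-output CN loss does suffer from a curse of dimensionality. For searches based on the marginals, its exponent at fixed accuracy is of order exactly $m^{1/3}$. A search that uses the model's dependence provably lowers the exponent. Uniform log-odds remove the curse at fixed accuracy if intervals can be widened slightly.

These results concern what a small excess loss certifies. They do not show that gradient training reaches such a loss. The search in Theorem 2(a) comes from a minimax argument, and we have no efficient way to compute it. We also do not know whether $1/5$ is the best exponent: at fixed $\varepsilon$, Theorem 2(b) leaves room for a polynomial guarantee.

## Appendix A. Tests Controlled by the Loss

### A.1 Admissible Products

Let $K$ be a finite measure on $[0,1]$. A function $\varphi$ from an interval to $[0,1]$ is *$K$-admissible* if it is nondecreasing up to some point $y_0$ of the interval, nonincreasing from $y_0$ on, and satisfies
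$$|\varphi(y')-\varphi(y)|\le K([y,y'))\qquad\text{for }y<y'.$$
For $K=(K_1,\dots,K_m)$, a *$K$-test* is a product $\Phi(y)=\prod_j\varphi_j(y_j)$ in which each $\varphi_j$ is $K_j$-admissible. Write $\mathbb H=\{\tau\in\mathbb C:\operatorname{Re}\tau>0\}$.

**Lemma 5.** *Let $\Delta$ be analytic on $\mathbb H$ with $|\Delta|\le M$, and suppose that $|\Delta|\le\zeta\le M$ on $(0,1]$. Then $|\Delta(T)|\le M(\zeta/M)^{1/(2T)}$ for $T>1$.*

*Proof.* By the two-constants theorem (Ransford, 1995), $|\Delta(T)|\le M(\zeta/M)^{w}$, where $w$ is the harmonic measure at $T$ of the slit $(0,1]$ in $\mathbb H\setminus(0,1]$. The map $\tau\mapsto\sqrt{\tau^2-1}$ sends this domain conformally onto $\mathbb H$, and the slit corresponds to the segment $(-i,i)$. Hence $w=\frac2\pi\arcsin(1/T)\ge1/(2T)$. ∎

**Lemma 6.** *Let $\Pi=K_1\otimes\dots\otimes K_m$ be a search and let $\lambda\ge1$. Every $\lambda K$-test $\Phi$ satisfies*
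$$\Big|\int\Phi\,d(F-G)\Big|\le2\,\eta_\Pi(F,G)^{1/(4\lambda)}.$$

*Proof.* First let $\varphi_j$ be $K_j$-admissible, with mode $y_0$. Its increments define a measure dominated by $K_j$. By the Radon–Nikodym theorem, there is a function $r_j$ with values in $[0,1]$ such that
$$\varphi_j(y)=\mathbb E\Big[\varphi_j(y_0)-r_j(Z_j)\,\big|1\{y\le Z_j\}-1\{y_0\le Z_j\}\big|\Big].$$
The bracket lies in $[-1,1]$. By independence, a $K$-test is therefore the expectation over $Z$ of a $[-1,1]$-valued function of $(Z,S(y,Z))$. Its integral against $F-G$ is at most $2\eta_\Pi$ in absolute value.

For a $\lambda K$-test, put $\psi(\tau)=2\tau/(2\lambda+\tau)$ and
$$\Delta(\tau)=\int\prod_j\big[1-\psi(\tau)(1-\varphi_j(y_j))\big]\,d(F-G).$$
On $\mathbb H$ we have $|1-\psi|\le1$. Each factor is a convex combination of $1$ and $1-\psi$, so $|\Delta|\le2$. On $(0,1]$ we have $0<\psi\le1/\lambda$, so the integrand is a $K$-test and $|\Delta|\le2\eta_\Pi$. Since $\psi(2\lambda)=1$, Lemma 5 with $T=2\lambda$ gives the claim. ∎

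### A.2 The Cube-Root Bound

**Lemma 7.** *There are an absolute constant $A\ge1$ and a continuous function $h(\tau,v)$ on $\mathbb H\times[0,\infty)$, analytic in $\tau$ and real for real $\tau$, such that:*

1. *$\operatorname{Re}h\ge0$;*
2. *for $\tau\in(0,1]$, the function $h(\tau,\cdot)$ is nonincreasing and $A$-Lipschitz;*
3. *for $T\ge1$, we have $h(T,0)\ge T$, and $h(T,v)\le AT^{-1}v^{-3/4}1\{v<1\}$ for $v>0$.*

*Proof.* Let $A_0=10^5$, $A=3A_0$ and $b(\tau)=\frac12(1+\tau/10)^{-5}$. Set $h=0$ for $v\ge1$. For $0\le v\le1$, set $h=(1-v)H$, where
$$H(\tau,v)=\frac{\tau}{1+v^{3/4}\tau^2}+\tau^3v^{3/4}\big(1-v^{b(\tau)}\big)+\frac{A_0}{1+\tau},$$
and the middle term is $0$ at $v=0$.

The first term is the reciprocal of $1/\tau+v^{3/4}\tau$, so it is analytic with positive real part. Since $|b|\le1/2$ on $\mathbb H$, we have $|1-v^b|\le|b|\,v^{-1/2}\log(1/v)$. Also $v^{1/4}\log(1/v)$ is at most $2$ and tends to $0$ as $v\to0$. The middle term is therefore continuous, with modulus at most
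$$2|\tau|^3|b(\tau)|=\frac{A_0|\tau|^3}{|10+\tau|^5}\le\frac{A_0}{|1+\tau|^2}\le\operatorname{Re}\frac{A_0}{1+\tau}.$$
This proves property 1. It also gives $H(T,v)\le T^{-1}v^{-3/4}+2A_0/T$. Together with $H(T,0)\ge T$, this proves property 3.

For $\tau\in(0,1]$, the first two terms of $H$ lie in $[0,1]$, so $A_0/2\le H\le A_0+2$. Expanding the first term gives
$$H=\tau+\frac{\tau^5v^{3/2}}{1+\tau^2v^{3/4}}-\tau^3v^{3/4+b(\tau)}+\frac{A_0}{1+\tau}.$$
Here $1/4\le b(\tau)\le1/2$. The $v$-derivatives of the second and third terms thus lie in $[0,3/2]$ and $[-5/4,0]$. Hence $\partial_vh=-H+(1-v)\partial_vH$ lies in $[-A,0]$, which is property 2. ∎

We state the next lemma in a form that also serves Theorem 2. Let $E=\prod_jE_j$ be a box. Let $Q$ be a probability measure on $E$ with atomless marginals $Q_j$, and let $K_j\ge Q_j/2$ be atomless probability measures on $E_j$. For a box $B=\prod_jI_j\subset E$, define the *depth* of $y\in I_j$ by
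$$d_j(y)=\min\{K_j((l_j,y]),\,K_j((y,u_j])\},$$
and put $d_j(y)=0$ for $y\notin I_j$.

**Lemma 8.** *Let $0<\varepsilon\le1/2$, $\Lambda\ge1$ and $J\subset\{1,\dots,m\}$. Suppose that, for $0\le s<1/8$,*
$$\sum_{j\notin J}Q(Y_j\notin I_j)+\sum_{j\in J}Q\big(Y_j\in I_j,\ d_j(Y_j)\le s\big)\le\frac\varepsilon8+\Lambda s. \tag{2}$$
*Let $P$ be a finite measure on $E$ with $|P(B)-Q(B)|\ge\varepsilon$. If $\zeta>0$ bounds $|\int\Phi\,d(P-Q)|$ for all $K$-tests $\Phi$ on $E$, then*
$$\zeta\ge(\varepsilon/m)^C\exp\!\big(-C(\Lambda/\varepsilon)^{1/3}\log^2(1/\varepsilon)\big).$$

*Proof.* We may assume that $8m\sqrt\zeta\le\varepsilon/16$, since otherwise the conclusion holds. The constant test gives $P(E)\le2$.

We first transfer (2) to $P$. For a nonempty interval $I\subset E_j$, let $q(y)$ be the $Q_j$-mass between $y$ and $I$. The function $\frac12(\sqrt\zeta-q(y_j))_+$ is a $K$-test, and it yields
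$$P(Y_j\in I)\le Q_j(I)+4\sqrt\zeta. \tag{3}$$
Each event in (2) is a union of at most two intervals in one coordinate. So (2) holds for both $P$ and $Q$ with right side $3\varepsilon/16+\Lambda s$.

Put $\delta=(\varepsilon/\Lambda)^{1/3}/10$ and $T=(A/\delta)\log(48/\varepsilon)$. Define
$$\Phi_\tau(y)=\prod_{j\in J}\exp\Big(-\frac\delta A\,h\big(\tau,d_j(y_j)/\delta\big)\Big),\qquad\Delta(\tau)=\int\Phi_\tau\,d(P-Q).$$
By property 1, $\Delta$ is analytic on $\mathbb H$ with $|\Delta|\le3$. The depth is unimodal and its increments are bounded by $K_j$. By property 2, $\Phi_\tau$ is therefore a $K$-test for $\tau\in(0,1]$, and $|\Delta|\le\zeta$ there.

Let $\rho(s)=\min\{1,(\delta/T)(s/\delta)^{-3/4}\}\,1\{s<\delta\}$, with $\rho(0)=1$. Property 3 gives
$$|\Phi_T(y)-1_B(y)|\le\frac\varepsilon{48}+\sum_{j\notin J}1\{y_j\notin I_j\}+\sum_{j\in J}1\{y_j\in I_j\}\,\rho(d_j(y_j)).$$
The first term covers the case where $y_j\notin I_j$ for some $j\in J$, and the second covers the other points outside $B$. The third bounds $1-\Phi_T$ on $B$.

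The function $\rho$ is nonincreasing, is at most $1$, and vanishes beyond $\delta<1/8$. Its integral is at most $4\delta^2/T$. Integrating over its level sets, the two sums together have integral at most $3\varepsilon/16+4\Lambda\delta^2/T$ under each of $P$ and $Q$. Since $\Lambda\delta^2/T\le\Lambda\delta^3=\varepsilon/1000$,
$$|\Delta(T)|\ge\varepsilon-\frac{3\varepsilon}{48}-\frac{6\varepsilon}{16}-\frac{8\varepsilon}{1000}\ge\frac\varepsilon2.$$
Lemma 5 now gives $\zeta\ge(\varepsilon/6)^{2T}$, as required. ∎

### A.3 Guarantees for Marginal Searches

*Proof of the first inequality in Theorem 1.* Apply Lemma 8 on the whole cube with $P=F$, $Q=G$, uniform $K_j$, $J=\{1,\dots,m\}$ and $\Lambda=2m$. By Lemma 6, any $\zeta>2\eta_{\mathrm U}^{1/4}$ is allowed. The factor $(\varepsilon/m)^C$ is absorbed into the exponential. This bounds $\eta_{\mathrm U}$ from below, and (1) gives the bound on $D_{\mathrm U}$. ∎

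*Proof of Theorem 3(a).* Let $K_j$ be the distribution of $Z_j$ and let $\lambda=2a/\kappa$. For a nonempty product of intervals $B'=\prod_jI'_j$, let $k_j(y)$ be the $K_j$-mass between $y$ and $I'_j$. Then $\Phi_{B'}(y)=\prod_j(1-\lambda k_j(y_j))_+$ is a $\lambda K$-test. By Lemma 6, (1) and the hypothesis,
$$\Big|\int\Phi_{B'}\,d(F-G)\Big|\le2D_\Pi^{\kappa/(16a)}\le\varepsilon/2.$$
Let $N=\{y:\max_j|\operatorname{logit}y_j|>a-1\}$, so that $G(N)\le2me^{1-a}=\varepsilon/2$. A log-odds interval of length $\kappa$ inside $[-a,a]$ has $K_j$-mass $1/\lambda$. Hence
$$1_{B\setminus N}\le\Phi_{B\setminus N}\le1_{B^{+\kappa}},\qquad 1_B\le\Phi_B\le1_{B^{+\kappa}}+1_N,$$
where $\Phi_\emptyset=0$. The first chain gives $G(B)\le F(B^{+\kappa})+\varepsilon$, and the second gives $F(B)\le G(B^{+\kappa})+\varepsilon$. ∎

## Appendix B. The Learned Search

This appendix proves Theorem 2(a). Set $L=(m/\varepsilon^2)^{1/5}\log^2(m/\varepsilon)$ and
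$$\alpha=\frac{\varepsilon}{200m},\quad\gamma=\frac14\Big(\frac{\varepsilon^2}m\Big)^{1/5},\quad p=\frac{2(\log(1/\alpha)+4)}\gamma,\quad\theta=1-\frac1p,\quad\xi=\frac\alpha p\Big(\frac\varepsilon4\Big)^p.$$
Then $p\ge4$ and $\xi\ge e^{-CL}$. By (1), it suffices to obtain $\eta_{\Pi_G}\ge e^{-CL}$.

**Defining the candidate searches.** Divide each axis into $\lceil16m/\varepsilon\rceil$ equal cells. For a grid box $E$ with $G(E)>0$, let $Q=G(\cdot\mid E)$. Let $K_j$ be the equal mixture of $Q_j$ and of $Q_j$ conditioned on its two tails of mass $2\gamma$ each. If $G(E)=0$, let $K_j$ be arbitrary. Under $\Pi_E$ the thresholds are independent. With probability $1/3$ each, $Z_j$ is drawn from $K_j$, is the lower endpoint of $E_j$, or is the upper endpoint.

Extend a $K$-test $\Phi$ on $E$ by zero. Each factor is then admissible for three times the distribution of $Z_j$, so Lemma 6 gives
$$\Big|\int_E\Phi\,d(F-G)\Big|\le2\,\eta_{\Pi_E}(F,G)^{1/12}. \tag{4}$$

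**Reducing to a prior.** Suppose $|F(B)-G(B)|\ge\varepsilon$. If $F(Y_j\in I)>|I|+\varepsilon/(16m)$ for some $j$ and some interval $I$, then (3) and Lemma 6 give $\eta_{\mathrm U}\ge(\varepsilon/m)^C$. We handle these $F$ by giving $\mathrm U$ weight $1/2$ in $\Pi_G$.

For every other $F$, rounding $B$ to the grid changes $G(B)$ by at most $\varepsilon/8$ and $F(B)$ by at most $\varepsilon/4$. So there are a grid box $B_F$ and a sign $\sigma_F$ with $\sigma_F(F-G)(B_F)\ge\varepsilon/2$.

There are finitely many searches $\Pi_E$, and $\eta_\Pi$ is linear in $\Pi$. By the minimax theorem, a suitable mixture of the $\Pi_E$ exists if, for every finitely supported prior $\pi$ on these $F$, some $E$ satisfies
$$\mathbb E_{F\sim\pi}\,\eta_{\Pi_E}(F,G)\ge e^{-CL}. \tag{5}$$
Fix $\pi$. If $\mathbb E_\pi|F(E)-G(E)|>\xi$ for some grid box $E$, then (5) follows from (4) with $\Phi=1$ and Jensen's inequality. We therefore assume that $\mathbb E_\pi|F(E)-G(E)|\le\xi$ for every grid box.

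**Choosing the box.** For a grid box $E$ and a subset $\mathcal T$ of the support of $\pi$, define
$$W(E,\mathcal T)=\sum_{F\in\mathcal T}\pi(F)\,\sigma_F(F-G)(B_F\cap E),\qquad\mu(E,\mathcal T)=G(E)\pi(\mathcal T).$$
Our assumption gives $W\le\mu+\xi$. Let $\beta$ be the maximum of $(W-\xi)/\mu^\theta$ over pairs with $\mu>0$. Then $W\le\beta\mu^\theta+\xi$ for all pairs. The whole cube with the whole support shows that $\beta\ge\varepsilon/2-\xi\ge\varepsilon/4$.

Fix a maximizing pair $(E,\mathcal T)$. It satisfies $\beta\mu^\theta=W-\xi\le\mu\le1$, so $\mu\ge\beta^p$ and
$$\mu\ge\beta\mu^\theta\ge(\varepsilon/4)^p,\qquad W/\mu\ge\varepsilon/4. \tag{6}$$
Write $Q=G(\cdot\mid E)$ and $\pi'=\pi(\cdot\mid\mathcal T)$.

**Few faces matter.** Suppose a grid hyperplane cuts off a part $E_1$ of $E$ with $Q(E_1)=a$. Suppose also that $E_1$ misses $B_F$ for all $F$ in a set $\mathcal T_1\subset\mathcal T$ with $\pi'(\mathcal T_1)=b$. Then
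$$W(E,\mathcal T)=W(E\setminus E_1,\mathcal T)+W(E_1,\mathcal T\setminus\mathcal T_1).$$
Bound both terms by maximality and divide by $\beta\mu^\theta$. By (6),
$$1\le(1-a)^\theta+a^\theta(1-b)^\theta+\alpha/p.$$
If $a\ge\alpha$, the right side is at most $1-\theta a+a\alpha^{-1/p}e^{-\theta b}+a/p$. Thus $1-2/p\le\alpha^{-1/p}e^{-\theta b}$, which gives $\theta b\le(\log(1/\alpha)+4)/p$ and hence $b\le\gamma$. The decomposition $W(E,\mathcal T)=W(E,\mathcal T\setminus\mathcal T_1)+W(E\setminus E_1,\mathcal T_1)$ exchanges the roles of $a$ and $b$. We conclude that
$$a\ge\alpha\ \Rightarrow\ b\le\gamma,\qquad b\ge\alpha\ \Rightarrow\ a\le\gamma. \tag{7}$$

Fix one of the $2m$ faces, and let $a_F$ be the $Q$-mass beyond that face of $B_F$. The parts of $E$ cut off by this face are nested as $F$ varies. Apply (7) to $\mathcal T_1=\{a_F\ge\alpha\}$ and to $\mathcal T_1=\{a_F>\gamma\}$, each time taking $E_1$ to be the smallest of the corresponding parts. This gives
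$$\pi'(a_F\ge\alpha)\le\gamma,\qquad\pi'(a_F>\gamma)<\alpha.$$
Let $J_F$ be the set of coordinates having a face that cuts off mass at least $\alpha$. By a union bound and Markov's inequality, except with $\pi'$-probability $\varepsilon/100+\varepsilon/40$,
$$\text{every face of }B_F\text{ cuts off mass at most }\gamma,\quad\text{and}\quad|J_F|\le80m\gamma/\varepsilon. \tag{8}$$

**Applying the cube-root bound.** Put $P_F=F(\cdot\cap E)/G(E)$ and $V_F=|P_F(B_F)-Q(B_F)|$. By (6), $\mathbb E_{\pi'}V_F\ge\varepsilon/4$. Moreover, $V_F\le1+|P_F(E)-1|$ and
$$\mathbb E_{\pi'}|P_F(E)-1|\le\xi/\mu\le\varepsilon/800.$$
So $\pi'(V_F\ge\varepsilon/8)\ge\varepsilon/8-\varepsilon/800$. With $\pi'$-probability at least $\varepsilon/20$, both $V_F\ge\varepsilon/8$ and (8) hold.

For such an $F$, we check (2) for $B_F\cap E$ at accuracy $\varepsilon/8$, with $J=J_F$. The first sum is at most $2m\alpha\le\varepsilon/64$. On the two tails, $K_j\ge Q_j/(8\gamma)$, and by (8) at least mass $\gamma$ of each tail lies inside $I_j$. For $s<1/8$, each term of the second sum is therefore at most $16\gamma s$. So (2) holds with
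$$\Lambda=1280m\gamma^2/\varepsilon=80\,\varepsilon\,(m/\varepsilon^2)^{3/5}\ge1.$$
Lemma 8 and (4) give $2\eta_{\Pi_E}(F,G)^{1/12}\ge G(E)e^{-CL}$. By (6), both $G(E)$ and $\pi(\mathcal T)$ are at least $(\varepsilon/4)^p\ge e^{-CL}$. This proves (5). ∎

## Appendix C. Distributions That the Search Cannot Separate

We use the following fact. If $|F-G|\le G$ as measures, then
$$\mathrm{KL}(F_z\|G_z)\le\chi^2(F_z\|G_z)\le\|F_z-G_z\|_1. \tag{9}$$

### C.1 Searches Based on the Marginals

*Proof of the last inequality in Theorem 1.* Put
$$k=\lfloor(m/\varepsilon)^{1/3}/40\rfloor,\qquad w=8k^2/m,\qquad\theta=15\varepsilon,\qquad\delta=\theta w.$$
The range of $\varepsilon$ gives $k\ge1$, $w\le1/200$ and $\theta\le3/8$.

No polynomial of degree at most $k$ is within $1/10$ of $(1-wp)^m$ on $p\in[0,1]$. Such a polynomial would drop by more than $0.43$ between $0$ and $1/(8k^2)$. However, Markov's inequality bounds its derivative by $2k^2$ times its supremum, so the drop is at most $2.2/8$. By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $k$ and
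$$\int(1-wp)^m\,d(\nu_1-\nu_0)\ge1/5.$$

Fix $t\in[5/8,7/8]^m$ and define $P_i$ as follows. Draw $p\sim\nu_i$, and mark each coordinate independently with probability $w$. Given $p$ and the marks, the coordinates are independent. An unmarked coordinate is uniform on $(0,1/2]$. A marked coordinate is uniform on $(t_j,t_j+\delta]$ with probability $p$, and otherwise uniform on $(t_j-\delta,t_j]$.

The distributions $P_0$ and $P_1$ have the same marginals, with densities at most $1/\theta$. So there is a distribution $R$ for which both
$$F=\tfrac\theta3(2P_0+P_1)+(1-\theta)R,\qquad G=\tfrac\theta3(P_0+2P_1)+(1-\theta)R$$
are copulas. They satisfy $|F-G|\le G$. For $B=\prod_j(0,t_j]$, they also satisfy $G(B)-F(B)\ge\theta/15=\varepsilon$.

Fix $z$, and let $N$ count the marked coordinates with $|z_j-t_j|<\delta$. Given the marks, the probability of each pattern is a polynomial in $p$ of degree at most $N$. When $N\le k$, it has the same integral under $\nu_0$ and $\nu_1$. By (9),
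$$\mathrm{KL}(F_z\|G_z)\le\tfrac{2\theta}3\,\mathbb P(N>k)\le\mathbb P(N>k).$$

Now draw $t$ uniformly. The coordinates are counted independently, each with probability at most $8w\delta$. Since $8mw\delta=7680\,\varepsilon k^4/m\le0.12k$,
$$\mathbb P(N>k)\le\frac{(0.12k)^{k+1}}{(k+1)!}\le(0.12e)^{k+1}\le e^{-(k+1)}.$$
This holds for every $z$. For any $\Pi$, some $t$ therefore gives $D_\Pi\le e^{-(k+1)}\le\exp(-\frac1{40}(m/\varepsilon)^{1/3})$. ∎

*Proof of Theorem 3(b).* Repeat the construction with lower window $(1-5\delta,1-4\delta]$ and upper window $(1-\delta,1)$ in every coordinate. Take $R$ supported on the diagonal and $B=(0,1-4\delta]^m$. A marked bit depends on $p$ only if $Z_j>1-5\delta$. Under $\mathrm U$ these events are independent with probability $5\delta$, so the bound on $D_{\mathrm U}$ is unchanged. Since $\log4>1$, we have $B^{+1}\subset(0,1-\delta]^m$. Only $R$ charges $B^{+1}\setminus B$, so $F(B^{+1}\setminus B)\le3\delta<\varepsilon/2$. ∎

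### C.2 Arbitrary Searches

*Proof of Theorem 2(b).* Let $k=\lfloor\log_4(1/\varepsilon)\rfloor\ge2$, $d=\lfloor\log_4(m/k)\rfloor$ and $r=2^{d/12}$. For large $m$, we have $r\ge m^{1/25}$. Call $(u,v)\in\mathbb F_2^d\times\mathbb F_2^d$ *good* if its Hamming distance lies in $[0.45d,0.55d]$. For large $d$, every $v$ forms a good pair with at least half of all $u$.

For each possible difference $e=u+v$ of a good pair, choose a maximal linear code $\mathcal C_e$, supported on the support of $e$, whose nonzero words have weight above $0.1d$. By maximality, its covering radius within that support is at most $0.1d\le|e|/4$. The entropy bound on Hamming balls gives $|\mathcal C_e|\ge2^{0.188|e|}\ge r$.

The classes $\{(u+c,v+c):c\in\mathcal C_{u+v}\}$ partition the good pairs, and there are at most $4^d/r$ of them. Number the pairs within each class from $1$. A cross pair $(u+c,v+c')$ with $c\ne c'$ has distance $|e|-|c+c'|<0.45d$, so it is not good.

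We use one coordinate for each $i\le k$ and each class $\mathcal M$, and pad to dimension $m$ with independent uniform coordinates. Under $G$, draw independent uniform $u_1,\dots,u_k\in\mathbb F_2^d$ and independent uniform $W_{i,\mathcal M}\in(0,1)$. Set
$$Y_{i,\mathcal M}=a_{\mathcal M}(u_i)+W_{i,\mathcal M},$$
where $a_{\mathcal M}(u)$ is the number of the pair in $\mathcal M$ with first entry $u$, or $0$ if there is none. Transforming by the marginal CDFs makes $G$ a copula.

For $v=(v_1,\dots,v_k)$, let the box $B_v$ require $Y_{i,\mathcal M}\le b+1/2$ whenever $v_i$ is the second entry of pair number $b$ of $\mathcal M$. Let $\mathcal A$ be the event that all pairs $(u_i,v_i)$ are good. On $\mathcal A$, let $\mathcal M_i$ be the class of $(u_i,v_i)$. Because cross pairs are not good, on $\mathcal A$ we have $Y\in B_v$ exactly when $W_{i,\mathcal M_i}\le1/2$ for all $i$.

Define $F_v$ by giving $(u,W)$ the density
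$$1+1_{\mathcal A}\prod_{i\le k}\operatorname{sign}(1/2-W_{i,\mathcal M_i})$$
relative to its distribution under $G$. Since $k\ge2$, the marginals are unchanged. Also $|F_v-G|\le G$, and
$$F_v(B_v)-G(B_v)=2^{-k}\,\mathbb P(\mathcal A)\ge4^{-k}\ge\varepsilon.$$

Fix $z$. Say that pair number $a$ of $\mathcal M$ is *hit in group $i$* if $z_{i,\mathcal M}\in(a,a+1)$. Given $u$, the perturbation affects the pattern only if every $(u_i,v_i)$ is good and is hit in group $i$. Otherwise it is zero, or one of its signs is independent of the pattern and averages to zero. In each group, each class has at most one hit pair. For uniform $v$, (9) therefore gives
$$\mathbb E_v\,\mathrm{KL}\big((F_v)_z\|G_z\big)\le r^{-k}.$$
For any $\Pi$, some $v$ thus has $D_\Pi(F_v,G)\le m^{-k/25}$. ∎
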